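# A short proof of the generalized Lagrange multiplier rule for non-convex vector optimization problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Donato (*Proc. R. Soc. Edinb.* A **146** (2016), 297–308) proved that a tangent-cone condition, assumption $S'_V$, yields Lagrange multipliers at a weakly minimal solution of a vector optimization problem with Fréchet differentiable data and a convex feasible set. We give a shorter proof, which consists of one set inclusion followed by the separation of a point from a convex cone. It also covers non-convex feasible sets, local solutions and Gâteaux differentiable data. As in the original theorem, the underlying set $S$ is convex, the maps take values in normed spaces and the cone ordering the objective space has non-empty interior. We also prove the converse: multipliers imply assumption $S'_V$, and they imply weak minimality if the objective is differentiably quasi-convex on the feasible set. An example shows that the same quasi-convexity on $S$ is not enough.

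*Keywords:* Lagrange multiplier rule; vector optimization; tangent cone; descent direction

2020 *Mathematics subject classification:* Primary 90C26; Secondary 90C29, 46N10

## 1. Introduction

Let $X$ be a real topological linear space and let $Y$, $Z_1$, $Z_2$ be real normed spaces. The zero of any of these spaces, or of their products and duals, is written $\theta$. Let $C_Y\subset Y$ and $C_{Z_1}\subset Z_1$ be convex cones containing $\theta$, with $\operatorname{int}(C_Y)\neq\emptyset$. The dual cones $C_Y^*$ and $C_{Z_1}^*$ consist of the continuous linear functionals that are non-negative on $C_Y$ and $C_{Z_1}$, respectively.

Given a non-empty convex set $S\subset X$ and maps $f\colon S\to Y$, $g\colon S\to Z_1$, $h\colon S\to Z_2$, put

$$K=\{x\in S\colon g(x)\in -C_{Z_1},\ h(x)=\theta\}. \tag{1.1}$$

We study the problem

$$\min_{x\in K} f(x), \tag{1.2}$$

whose solutions are understood as follows.

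**Definition 1.1.** A point $\bar x\in K$ is a *weakly minimal solution* of (1.2) if no $x\in K$ satisfies $f(x)-f(\bar x)\in-\operatorname{int}(C_Y)$. It is a *local weakly minimal solution* if some neighbourhood of $\bar x$ contains no such $x$.

The purpose of this paper is to simplify the proof of Donato's multiplier rule [5, theorem 3.3]. That theorem provides Lagrange multipliers at a weakly minimal solution when $K$ is convex, the maps are Fréchet differentiable and assumption $S'_V$ holds. Unlike the classical rule [9, theorem 7.4], it allows $C_{Z_1}$ to have empty interior. Assumption $S'_V$ descends from assumption $S$ of scalar convex duality [2, 3], by way of the scalar multiplier rules of Donato [4] and of Maugeri and Puglisi [10].

The difficulty is that assumption $S'_V$ concerns only the infeasible points $S\setminus K$, whereas the multiplier inequality must hold on all of $S$. The proof in [5], which is the only earlier proof that we know, deals with this by sorting sequences in $S$ into four cases according to how they meet $K$. Feasible sequences are treated with a first-order optimality theorem on the tangent cone to $K$, together with the convexity of $K$. The tangent cone to the linearized image of $S$ is then identified with a closed conic hull.

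We observe that the feasible points need no separate treatment. Only descent directions matter, and every sufficiently short step in a descent direction is infeasible, so assumption $S'_V$ already accounts for all of them. This removes the case analysis, the first-order optimality theorem and the formula for the tangent cone to a convex set. The only tangent cone left is the one in the hypothesis. The convexity of $K$ is no longer needed either, so theorem 3.3 below contains [5, theorem 3.3] and is more general.

Theorem 3.5 gives the companion sufficiency result [5, theorem 3.5]. There we impose quasi-convexity on $K$, which is how the proof in [5] uses it. If that hypothesis is instead read on $S$, the assertion of weak minimality is false (remark 3.8).

The linearized image set, and the recovery of multipliers from a separating functional, are taken from [5] and follow the scheme of [9]. The incompatibility of descent and feasibility at a minimum is classical; see Dubovitskii and Milyutin [6]. Our contribution is to use it to obtain the inclusion (3.4), which replaces the main part of the argument in [5]. For related work on scalar problems, see Boţ *et al*. [1] on regularity conditions in convex duality, and Flores-Bazán and Mastroeni [7], who characterize the Karush–Kuhn–Tucker conditions through a linearized problem and its image. Haeser and Santos [8] give a short penalty proof of a different multiplier rule, in Euclidean spaces and under Robinson's condition.

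## 2. Preliminaries and definitions

This section lists everything that the proofs use. For $\bar x,x\in S$ and $\tau\in(0,1]$ we write

$$x_\tau=\bar x+\tau(x-\bar x)\in S.$$

**Definition 2.1.** A map $F$ from $S$ to a normed space is *directionally differentiable* at $\bar x\in S$ if

$$F'(\bar x)(x-\bar x)=\lim_{\tau\to0^+}\frac{F(x_\tau)-F(\bar x)}{\tau}$$

exists for every $x\in S$. It is *Gâteaux differentiable* at $\bar x$ if, in addition, these limits are the values of a linear map $F'(\bar x)$ defined on $X$.

A map that is Fréchet differentiable at $\bar x$ is Gâteaux differentiable there, with the same derivative.

We need two elementary properties of the ordering cone. First,

$$\operatorname{int}(C_Y)+C_Y\subset\operatorname{int}(C_Y),\qquad \gamma\operatorname{int}(C_Y)\subset\operatorname{int}(C_Y)\quad\forall\gamma>0, \tag{2.1}$$

because the left-hand sides are open subsets of $C_Y$. Second,

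$$t(e)>0\quad\forall t\in C_Y^*\setminus\{\theta\},\ e\in\operatorname{int}(C_Y). \tag{2.2}$$

Indeed, choose $y$ with $t(y)>0$ and so small that $e-y\in C_Y$; then $t(e)\geqslant t(y)$.

The *tangent cone* at $\theta$ to a subset $A$ of a normed space is

$$T(A,\theta)=\Big\{\lim_{n\to\infty}\gamma_na_n\colon \gamma_n>0,\ a_n\in A,\ a_n\to\theta\Big\}.$$

It is closed, being the intersection over $\varepsilon>0$ of the closures of the sets $\{\gamma a\colon\gamma>0,\ a\in A,\ \|a\|<\varepsilon\}$.

The only result that we quote is the Hahn–Banach separation theorem [11, theorem 3.4], in its usual form for cones.

**Theorem 2.2.** *Let $D$ be a convex cone containing $\theta$ in a real normed space $W$, and let $w\in W\setminus\operatorname{cl}D$. Then there is $\ell\in W^*$ such that $\ell(w)<0\leqslant\ell(d)$ for all $d\in D$.*

The last definition is used only for sufficiency. It is the relevant case of [5, definition 2.12], with the underlying set made explicit.

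**Definition 2.3.** Let $\bar x\in A\subset S$ and let $f$ be directionally differentiable at $\bar x$. We call $f$ *differentiably $-\operatorname{int}(C_Y)$-quasi-convex at $\bar x$ on $A$* if, whenever some $u\in A\setminus\{\bar x\}$ satisfies $f(u)-f(\bar x)\in-\operatorname{int}(C_Y)$, there is $x\in A\setminus\{\bar x\}$ such that

$$x_\tau\in A\quad\forall\tau\in(0,1],\qquad f'(\bar x)(x-\bar x)\in-\operatorname{int}(C_Y).$$

## 3. Lagrange multiplier rule under assumption $S'_V$

Let $f$, $g$, $h$ be directionally differentiable at $\bar x\in K$. On the convex set $P=S\times C_Y\times C_{Z_1}$ define

$$m(x,y,z)=\big(f'(\bar x)(x-\bar x)+y,\ \ g(\bar x)+g'(\bar x)(x-\bar x)+z,\ \ h'(\bar x)(x-\bar x)\big).$$

In this notation, the constraint qualification of [5, definition 3.1] reads as follows.

**Definition 3.1.** Put $\hat M=m\big((S\setminus K)\times C_Y\times C_{Z_1}\big)$. *Assumption $S'_V$* holds at $\bar x$ if

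$$T(\hat M,\theta)\cap\big(-\operatorname{int}(C_Y)\times\{\theta\}\times\{\theta\}\big)=\emptyset.$$

**Remark 3.2.** The point $\bar p=(\bar x,\theta,-g(\bar x))$ belongs to $P$, and $m(\bar p)=\theta$. If $f$, $g$, $h$ are Gâteaux differentiable at $\bar x$, then $m$ is affine. Hence $m(P)$ is a convex set containing $\theta$, and

$$\tau\,m(p)=m\big(\bar p+\tau(p-\bar p)\big)\quad\forall p\in P,\ \tau\in(0,1]. \tag{3.1}$$

We begin with the necessary condition. The set $K$ is not assumed to be convex.

**Theorem 3.3.** *Let $\bar x\in K$ be a local weakly minimal solution of (1.2), and let $f$, $g$, $h$ be Gâteaux differentiable at $\bar x$. If assumption $S'_V$ holds at $\bar x$, then there are $t\in C_Y^*\setminus\{\theta\}$, $\lambda\in C_{Z_1}^*$ and $\mu\in Z_2^*$ such that*

$$t(f'(\bar x)(x-\bar x))+\lambda(g'(\bar x)(x-\bar x))+\mu(h'(\bar x)(x-\bar x))\geqslant0\quad\forall x\in S, \tag{3.2}$$

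$$\lambda(g(\bar x))=0. \tag{3.3}$$

*Proof.* Consider the convex cone $D=\{\gamma\,m(p)\colon\gamma>0,\ p\in P\}$ and the open set $U=(-\operatorname{int}(C_Y))\times Z_1\times Z_2$. We claim that

$$D\cap U\subset T(\hat M,\theta). \tag{3.4}$$

Let $\gamma\,m(p)\in U$, where $\gamma>0$ and $p=(x,y,z)\in P$. By (2.1), $f'(\bar x)(x-\bar x)$ lies in the open set $-\operatorname{int}(C_Y)$. For all small $\tau>0$, so does the difference quotient, and hence so does $f(x_\tau)-f(\bar x)$. Local weak minimality therefore gives $x_\tau\in S\setminus K$ for all small $\tau>0$. Since $x_\tau$ is the first component of $\bar p+\tau(p-\bar p)\in P$, identity (3.1) shows that $\tau\,m(p)\in\hat M$ for these $\tau$. Taking $a_n=m(p)/n$ and $\gamma_n=\gamma n$ for large $n$, we get $\gamma\,m(p)\in T(\hat M,\theta)$, which proves (3.4).

Fix $e\in\operatorname{int}(C_Y)$. The open set $U\setminus T(\hat M,\theta)$ contains $(-e,\theta,\theta)$ by assumption $S'_V$, and it misses $D$ by (3.4). Theorem 2.2 thus gives $\ell=(t,\lambda,\mu)\in Y^*\times Z_1^*\times Z_2^*$ with $t(e)>0$ and $\ell(m(p))\geqslant0$ for all $p\in P$. For arbitrary $x\in S$, $y\in C_Y$ and $z\in C_{Z_1}$:

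- $p=(x,\theta,-g(\bar x))$ gives (3.2);
- $p=(\bar x,y,-g(\bar x))$ gives $t(y)\geqslant0$, so $t\in C_Y^*\setminus\{\theta\}$;
- $p=(\bar x,\theta,z-g(\bar x))$ gives $\lambda(z)\geqslant0$, so $\lambda\in C_{Z_1}^*$;
- $p=(\bar x,\theta,\theta)$ gives $\lambda(g(\bar x))\geqslant0$, and (3.3) follows because $-g(\bar x)\in C_{Z_1}$. □

**Corollary 3.4.** *Under the hypotheses of theorem 3.3, if $S=X$, then the multipliers satisfy*

$$t\circ f'(\bar x)+\lambda\circ g'(\bar x)+\mu\circ h'(\bar x)=\theta.$$

*Proof.* By (3.2) this linear functional is non-negative on all of $X$, so it vanishes. □

We turn to the converse. The convexity of $g$ and the affinity of $h$, both assumed in [5, theorem 3.5], are not required.

**Theorem 3.5.** *Let $f$, $g$, $h$ be directionally differentiable at $\bar x\in K$, and suppose that $t\in C_Y^*\setminus\{\theta\}$, $\lambda\in C_{Z_1}^*$ and $\mu\in Z_2^*$ satisfy (3.2) and (3.3).*

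(a) *Assumption $S'_V$ holds at $\bar x$.*

(b) *If $f$ is differentiably $-\operatorname{int}(C_Y)$-quasi-convex at $\bar x$ on $K$, then $\bar x$ is a weakly minimal solution of (1.2).*

*Proof.* (a) Put $\ell=(t,\lambda,\mu)$. By (3.2) and (3.3), $\ell(m(x,y,z))\geqslant t(y)+\lambda(z)\geqslant0$ on $P$. Being linear and continuous, $\ell$ is then non-negative on $T(\hat M,\theta)$. By (2.2) it is negative on $-\operatorname{int}(C_Y)\times\{\theta\}\times\{\theta\}$, so the two sets are disjoint.

(b) If $\bar x$ is not weakly minimal, some $u\in K$ satisfies $f(u)-f(\bar x)\in-\operatorname{int}(C_Y)$, and $u\neq\bar x$ by (2.2). Take $x$ as in definition 2.3 with $A=K$. Since $x_\tau\in K$, condition (3.3) gives

$$\lambda(g(x_\tau)-g(\bar x))\leqslant0,\qquad h(x_\tau)-h(\bar x)=\theta\qquad\forall\tau\in(0,1].$$

Dividing by $\tau$ and letting $\tau\to0^+$, we see that the second term in (3.2) is non-positive and the third is zero. The first is negative by (2.2). This contradicts (3.2). □

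Thus, at a local weakly minimal solution with Gâteaux differentiable data, assumption $S'_V$ is equivalent to the multiplier rule, whether or not $K$ is convex.

We close with three examples. In each of them $Y=Z_1=\mathbb R$, $C_Y=C_{Z_1}=[0,\infty)$, $S=X$ and $\bar x=\theta$.

**Remark 3.6.** Theorem 3.3 applies to problems for which the argument of [5] fails. Let $X=\mathbb R^2$, $Z_2=\mathbb R$ and

$$f(a,b)=b+2a^2,\qquad g=0,\qquad h(a,b)=b+a^2.$$

Then $K$ is the parabola $b=-a^2$, on which $f=a^2$, so $\bar x$ is a minimum. Every point of $\hat M$ has the form $(b+y,z,b)$ with $y\geqslant0$. Its first coordinate is at least its third, and this inequality passes to $T(\hat M,\theta)$. Hence assumption $S'_V$ holds; one choice of multipliers is $(t,\lambda,\mu)=(1,0,-1)$.

The proof in [5] needs $f'(\bar x)(x-\bar x)\notin-\operatorname{int}(C_Y)$ for $x\in K$. Here $f'(\bar x)(x-\bar x)=-a^2<0$ at every feasible point $x=(a,-a^2)\neq\bar x$.

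**Remark 3.7.** Some form of the Hahn–Banach theorem is unavoidable, because the multiplier rule, even under the hypotheses of [5], implies the extension of continuous linear functionals. Let $X$ be a closed subspace of a Banach space $Z_2$, let $f\in X^*$, let $g=0$ and let $h$ be the inclusion. Then $K=\{\theta\}$. The inequality $r\geqslant-\|f\|\,\|w\|$ holds for all $(r,z,w)\in\hat M$, and hence on $T(\hat M,\theta)$, so assumption $S'_V$ is satisfied. By corollary 3.4, $-\mu/t$ is a continuous linear extension of $f$ to $Z_2$.

**Remark 3.8.** In theorem 3.5(b), quasi-convexity on $K$ cannot be replaced by quasi-convexity on $S$, even when $g$ and $h$ are linear. Let $X=Z_2=\mathbb R$ and

$$f(x)=x-x^2,\qquad g(x)=-x,\qquad h=0.$$

Then $K=[0,\infty)$, and (3.2) and (3.3) hold with $t=\lambda=1$ and $\mu=0$. Definition 2.3 is satisfied on $S$ by taking $x=-1$. Nevertheless $f(2)<f(0)$, so $\bar x$ is not weakly minimal. The statement of [5, theorem 3.5] introduces $f$ as a map on $S$, but its proof chooses the point supplied by quasi-convexity, and the segment joining it to $\bar x$, in $K$. Its hypothesis must therefore be understood on $K$, as it is here.
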